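# Sharp limits on doubly robust inference from reduced-dimension regressions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Doubly robust confidence intervals for an average treatment effect can be built from regressions on low-dimensional scores, usually under the condition that the correct nuisance parameter is estimated faster than $n^{-1/4}$. We determine how far this condition can be relaxed when two $d$-dimensional scores are given. The scores have densities bounded above and below, the outcome is bounded and nondegenerate, and positivity holds. Either the propensity score is an $\alpha$-Hölder function of the first score, or the outcome regression is an $\alpha$-Hölder function of the second. The regression of the other nuisance parameter on the correct score is $\beta$-Hölder, with $\alpha+\beta>d/2$.

Each of these two models permits root-$n$ inference. We show that the minimax rate over their union is $n^{-1/2}+n^{-2\alpha/d}$, up to a logarithmic factor in the second term, however large $\beta$ is. If $\alpha>d/4$, so that the correct nuisance parameter is estimable faster than $n^{-1/6}$, a one-step estimator preceded by two specification tests is locally efficient and gives uniformly valid Wald intervals. If $\alpha<d/4$, no estimator is uniformly root-$n$ consistent. Estimators that treat the scores symmetrically need $\alpha\ge d/2$. We also treat scores that are only approximately sufficient.

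*Some key words:* Adaptive estimation; Doubly robust inference; Minimax lower bound; One-step estimator; Specification test.

## 1. INTRODUCTION

The augmented inverse probability weighted estimator of a counterfactual mean is consistent when either the propensity score or the outcome regression is consistently estimated (Robins et al., 1994). With data-adaptive fits, its confidence interval has no such protection. Following M. van der Laan (2014), Benkeser et al. (2017) addressed this by estimating the bias through additional regressions on the fitted values, and showed that univariate regressions are enough. They also found that a one-step correction works for an analyst who knows which fit is consistent, whereas adding both corrections at once does not.

Dukes et al. (2024), Bonvini et al. (2024) and L. van der Laan et al. (2024) have since given other constructions, based on cross-fitting, second-order statistics and isotonic calibration. The usual sufficient condition in this literature is an error of $o(n^{-1/4})$ for the correct nuisance parameter. Some assumption beyond error rates is unavoidable (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024). When a function class is supplied, balancing improves on the product of the two errors, but leaves the square of the stochastic error of the class (Gu, 2026; Gu et al., 2026), so $n^{-1/4}$ appears again.

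The closest work is that of Bonvini et al. (2024). They proved lower bounds of the order of the squared nuisance error in models with smooth reduced-dimension regressions. Their estimator that adapts to the better fit needs trivariate smoothness conditions, which their other estimators do not. Their lower bounds do not show whether adaptation has a cost.

We study three questions in a model where the covariates are summarized by two given scores, for example the fitted values of two learners.

1. If the reduced-dimension regressions are smooth, how slowly may the correct nuisance parameter be estimable?
2. Can every benefit of knowing which nuisance model is correct be recovered from the data?
3. Is there a fundamental advantage in giving the two scores separate roles, rather than adjusting for them as a pair?

For question 1, the threshold in our model is $n^{-1/6}$. Section 3 constructs an estimator that works above the corresponding smoothness, and § 4 proves that none works below it. For question 2, the answer is no. Given enough smoothness of the reduced-dimension regression, an informed analyst attains the root-$n$ rate at any positive smoothness of the correct nuisance parameter, while the uninformed minimax rate can be an arbitrarily small power of $n$. For question 3, estimators that are symmetric in the two scores cannot pass the threshold $n^{-1/4}$.

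Several ingredients are known. Root-$n$ estimation with one sufficient score and a rough covariate density is due to Liu et al. (2017). Fitting undersmoothed nuisance estimators on separate samples follows Newey & Robins (2018). Our tests are multiscale quadratic tests (Spokoiny, 1996; Ingster & Suslina, 2003), and Liu et al. (2020) used related statistics to detect bias in doubly robust estimators. Cai & Low (2004) used testing followed by estimation for linear functionals over unions of convex sets. The lower bounds use random-sign mixtures, as in Robins et al. (2009). Our contribution is the rate over the union model, the estimator that attains it, and the distributions showing that it cannot be improved.

## 2. DOUBLY ROBUST ESTIMATION FROM TWO SCORES

### 2·1. *Notation and background*

We observe $n$ independent copies of $O=(W,A,Y)\sim P$, where $A\in\{0,1\}$, $Y\in[0,1]$ and $W=(S,T,Z)$. The scores $S$ and $T$ take values in $[0,1]^d$, and $Z$ contains any other covariates. The upper bounds allow arbitrary $Z$; for the lower bounds we take $Z\in[0,1]^d$. Scores learned from an independent sample are covered by conditioning on that sample.

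Write $g=E(A\mid W)$, $\omega=1/g$ and $\bar Q=E(Y\mid A=1,W)$. The target is $\Psi(P)=E\{\bar Q(W)\}$, and the average treatment effect is a difference of two such parameters. For a fixed $\delta\in(0,1/8]$, we assume throughout that $g\ge\delta$, that $\mathrm{var}(Y\mid A=1,W)\ge\delta$, and that $S$ and $T$ each have a density with values in $[\delta,1/\delta]$. Their joint distribution is otherwise unrestricted.

Let $\langle f_1,f_2\rangle=E\{Af_1(W)f_2(W)\}$, with norm $\|\cdot\|$. For a function $X$ of $W$, the orthogonal projection of $f$ onto functions of $X$ is $f_X=E(f\mid A=1,X)$. In particular,
$$
\omega_X=1/E(A\mid X),\qquad \bar Q_X=E(Y\mid A=1,X).
$$
We write $Pf=\int f\,\mathrm dP$. A one-step estimator with weight $w$ and regression $q$ is an average of $\varphi(w,q)=q+Aw(Y-q)$, and
$$
P\varphi(w,q)-\Psi(P)=\langle w-\omega,\bar Q-q\rangle. \tag{1}
$$

Fix $B\ge1$. For $r>0$, the Hölder ball $\mathcal H^r$ consists of functions on $[0,1]^d$ whose partial derivatives of order at most $\lceil r\rceil-1$ are bounded by $B$, with those of highest order being Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $B$.

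### 2·2. *The two models*

Fix $\alpha,\beta>0$ and put $a=\alpha/d$ and $b=\beta/d$. Let $\epsilon,\kappa\in[0,1]$, possibly depending on $n$. The propensity model $\mathcal M_g$ consists of the distributions satisfying

- (G1) $E(A\mid S)\in\mathcal H^\alpha$ and $\bar Q_S\in\mathcal H^\beta$;
- (G2) $\|\omega-\omega_S\|\le\epsilon$ and $\|\bar Q_{(S,g)}-\bar Q_S\|\le\epsilon$;
- (G3) $\|f_{(S,g)}-f_S\|\le\kappa$ for every $f=f(T)$ with $|f|\le1$.

The outcome model $\mathcal M_Q$ is its mirror image:

- (Q1) $\bar Q_T\in\mathcal H^\alpha$ and $E(A\mid T)\in\mathcal H^\beta$;
- (Q2) $\|\bar Q-\bar Q_T\|\le\epsilon$ and $\|\omega_{(T,\bar Q)}-\omega_T\|\le\epsilon$;
- (Q3) $\|f_{(T,\bar Q)}-f_T\|\le\kappa$ for every $f=f(S)$ with $|f|\le1$.

Doubly robust inference is inference over $\mathcal M=\mathcal M_g\cup\mathcal M_Q$.

The main case is $\epsilon=0$. Conditions (G2) and (G3) then say only that $g$ is a function of $S$. The function $\bar Q$ may be arbitrarily rough and unrelated to $T$, provided that its regression on $S$ is smooth. The best rate for estimating $g$ is $n^{-\alpha/(2\alpha+d)}$ (Stone, 1982), which equals $n^{-1/4}$ at $\alpha=d/2$ and $n^{-1/6}$ at $\alpha=d/4$.

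Positive $\epsilon$ connects the model to Benkeser et al. (2017). Take $d=1$, and let $S$ and $T$ be rescaled fitted values. Then $E(A\mid T)$ corresponds to their $g_{1,0,r}$, and $\bar Q_S$ to their $\bar Q_{0,r}$ without centring at the outcome fit. The first part of (G2) bounds the error that remains after recalibrating the propensity fit. The second part of (G2), together with (G3), plays the role of their condition on $\bar Q_{0n,r}-\bar Q_{0,r}$. Unlike that condition, (G3) involves every bounded function of the other fit; it is no restriction when $\kappa=1$.

The function $\omega-\omega_S$ depends only on $(S,g)$ and is orthogonal to all functions of $S$. Hence, in $\mathcal M_g$, the Cauchy–Schwarz inequality gives
$$
|\langle\omega-\omega_S,\bar Q\rangle|\le\epsilon^2,\qquad
|\langle\omega-\omega_S,f(T)\rangle|\le\epsilon\kappa\sup|f|. \tag{2}
$$
In $\mathcal M_Q$ the same holds with $(\omega,S)$ and $(\bar Q,T)$ exchanged.

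We concentrate on $\alpha+\beta>d/2$. When $\alpha+\beta<d/2$, root-$n$ estimation already fails for Hölder functions of a single $d$-dimensional covariate (Robins et al., 2009, Theorem 3.1).

## 3. DOUBLY ROBUST INFERENCE VIA TESTING AND ONE-STEP ESTIMATION

### 3·1. *Construction*

The estimator tests both models. If one is rejected, it uses only the other score. It therefore needs to use both scores only when neither model is detectably wrong, and in that case the bias can be bounded.

Fix an integer $D\ge\max(\alpha,\beta)$. For $K$ a power of $2^d$, divide $[0,1]^d$ into $K$ congruent cubes. Let $p_K$ be a Lebesgue-orthonormal basis for the piecewise polynomials of degree at most $D$, with each element supported on one cube. Set
$$
L=\log n,\qquad N=\lfloor n/L\rfloor,\qquad \lambda=L^3/n .
$$
Let $k$ be the largest power of $2^d$ not exceeding $n/L^7$, and let $\mathcal K$ be the set of powers of $2^d$ in $[k,n^2]$. Define
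$$
\rho=\max(n^{-1/4},k^{-a},\epsilon),\qquad \tau_K=L(\rho^2+\lambda K^{1/2}).
$$

Given $N$ observations and a score $X\in\{S,T\}$, we fit a series regression by one pass of stochastic approximation:
$$
\theta_0=0,\qquad
\theta_i=\theta_{i-1}+\lambda p_k(X_i)\{R_i-A_ip_k(X_i)^{\mathsf T}\theta_{i-1}\}. \tag{3}
$$
The fit $p_k(X)^{\mathsf T}\theta_N$ is denoted by $\hat\omega_X$ if $R_i=1$, and by $\hat Q_X$ if $R_i=A_iY_i$. This is the classical constant-step least-squares recursion; see, for example, Bach & Moulines (2013). Its mean is almost exactly the population projection, whatever the smoothness of the design density.

*Step* 1. Set aside six disjoint blocks of $N$ observations. Let $P_n$ be the empirical distribution of the remaining $n_0=n-6N$ observations.

*Step* 2. Compute $\hat\omega_S$ and $\hat\omega_T$ from block 1, and $\hat Q_S$ and $\hat Q_T$ from block 2. Define
$$
\varphi_0=\varphi(\hat\omega_S,\hat Q_T),\qquad
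\varphi_1=\varphi(\hat\omega_S,\hat Q_S),\qquad
\varphi_2=\varphi(\hat\omega_T,\hat Q_T).
$$

*Step* 3. From block 3 compute new copies $w$ of $\hat\omega_S$ and $q$ of $\hat Q_T$. For $K\in\mathcal K$, let $U_K$ and $V_K$ be the averages over block 4 of
$$
p_K(S)A\{Y-q(T)\},\qquad p_K(T)\{1-Aw(S)\},
$$
respectively. Repeat with blocks 5 and 6 to obtain $U_K'$ and $V_K'$.

*Step* 4. Reject the outcome model if $U_K^{\mathsf T}U_K'>\tau_K$ for some $K\in\mathcal K$. Reject the propensity model if $V_K^{\mathsf T}V_K'>\tau_K$ for some $K\in\mathcal K$.

*Step* 5. Set $J=1$ if only the outcome model is rejected, $J=2$ if only the propensity model is rejected, and $J=0$ otherwise. Report $\psi_n=P_n\varphi_J$ and $\sigma_n^2=P_n(\varphi_J-\psi_n)^2$.

Every regression and every test uses a basis in one score at a time.

### 3·2. *Large-sample behaviour*

**Theorem 1.** *Suppose that the conditions of § 2·1 hold and that $\alpha+\beta>d/2$.*

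*(i) Uniformly over $\mathcal M$,*
$$
\psi_n-\Psi(P)=O_p\{n^{-1/2}+\epsilon(\epsilon+\kappa)+L^{7+14a}n^{-2a}\}.
$$

*(ii) If also $\alpha>d/4$ and $\epsilon(\epsilon+\kappa)=o(n^{-1/2})$, then*
$$
\sup_{P\in\mathcal M}\sup_{x\in\mathbb R}
\big|\mathrm{pr}_P[n^{1/2}\{\psi_n-\Psi(P)\}/\sigma_n\le x]-\Phi(x)\big|\to0,
$$
*where $\Phi$ is the standard normal distribution function. Uniformly over $\mathcal M_g\cap\mathcal M_Q$, the estimator is then asymptotically linear with the nonparametric efficient influence function $\varphi(\omega,\bar Q)-\Psi(P)$.*

*(iii) The estimators $P_n\varphi_1$ and $P_n\varphi_2$ have error $O_p(n^{-1/2}+\epsilon^2)$ uniformly over $\mathcal M_g$ and $\mathcal M_Q$, respectively.*

The proof is in Appendices A and B. Part (ii) shows that the ordinary Wald interval is uniformly valid despite the preliminary tests. Under its conditions $\rho=n^{-1/4}$ for large $n$, so the tuning needs only an upper bound on $\alpha$ and $\beta$.

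The threshold $d/4$ has a simple explanation. Suppose that the propensity model holds. At resolution $K$, the function $\omega_S$ has a component of size at most $K^{-a}$. If the outcome model is not rejected, the regression of its residual on $S$ has size at most about $K^{1/4}n^{-1/2}$ at that resolution. The contribution to the bias (1) is therefore at most about
$$
K^{1/4-a}n^{-1/2}.
$$
For $K\ge k$ this is negligible when $a>1/4$. When $a<1/4$ it grows until $K=n^2$, where the test loses all power and the contribution is $n^{-2a}$.

## 4. LIMITS ON DOUBLY ROBUST INFERENCE

### 4·1. *The minimax rate*

For a set $\mathcal N$ of distributions, define the minimax error
$$
\mathcal R_n(\mathcal N)=\inf\Big\{r>0:\ \inf_{\hat\psi}\sup_{P\in\mathcal N}\mathrm{pr}_P\{|\hat\psi-\Psi(P)|>r\}\le1/4\Big\},
$$
where $\hat\psi$ ranges over all estimators. From now on, $c$ and $C$ denote positive constants depending only on $(d,\alpha,\beta,\delta,B,D)$, and $n$ exceeds a threshold depending only on these quantities.

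**Theorem 2.** *Under the conditions of § 2·1, if $\alpha+\beta>d/2$, then $\mathcal R_n(\mathcal M_g)$ and $\mathcal R_n(\mathcal M_Q)$ both lie between $c(n^{-1/2}+\epsilon^2)$ and $C(n^{-1/2}+\epsilon^2)$, whereas*
$$
c\{n^{-1/2}+\epsilon^2+\epsilon\kappa+n^{-2\alpha/d}\}
\le\mathcal R_n(\mathcal M)\le
C\{n^{-1/2}+\epsilon^2+\epsilon\kappa+L^{7+14a}n^{-2\alpha/d}\}.
$$
*The lower bounds hold even if $Y$ is binary and $S$, $T$ and $Z$ are known to be independent and uniform.*

The proofs for this section are in Appendix C. The terms $\epsilon\kappa$ and $n^{-2\alpha/d}$ arise entirely from not knowing which model is correct. For example, take univariate scores, $\epsilon=0$, $\beta=1$ and $\alpha=1/10$. Each model has minimax rate $n^{-1/2}$, and their union has rate $n^{-1/5}$ up to a logarithmic factor.

The term $\epsilon\kappa$ matters even when all the functions in (G1) and (Q1) are very smooth. With $\kappa=1$, root-$n$ estimation requires $\epsilon=O(n^{-1/4})$ of an informed analyst and $\epsilon=O(n^{-1/2})$ of an uninformed one. Thus a condition linking the error of the correct fit to the incorrect fit cannot simply be dropped.

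The same example applies to the two bivariate classes of Bonvini et al. (2024, Proposition 2). For fixed fits $\omega^\dagger$ and $Q^\dagger$, let $\mathcal P(\epsilon)$ contain the distributions for which at least one of the following holds:

- $\|\omega-\omega^\dagger\|\le\epsilon$, and $\bar Q_{(\omega,\omega^\dagger)}$ is affine in $(\omega,\omega^\dagger)$;
- $\|\bar Q-Q^\dagger\|\le\epsilon$, and $\omega_{(\bar Q,Q^\dagger)}$ is affine in $(\bar Q,Q^\dagger)$.

For each of the corresponding classes with smooth regressions, they prove a lower bound of order $\epsilon^2$ and attain it under further conditions.

**Corollary 1.** *There are fits $\omega^\dagger$ and $Q^\dagger$ such that $\mathcal R_n\{\mathcal P(\epsilon)\}\ge c\epsilon$ for all $\epsilon\in[0,1]$.*

For these fits, no estimator improves in order on the bias bound (1) of the uncorrected one-step estimator.

### 4·2. *Centred regressions and symmetric estimators*

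Benkeser et al. (2017) centre their reduced-dimension regressions at the limits of the working fits. One might hope that smoothness of these regressions would remove the threshold. Take $\epsilon=0$, and write $g^*=E(A\mid S)$ and $Q^*=\bar Q_T$. Let $\mathcal M^*$ be the subset of $\mathcal M$ on which $g^*,Q^*\in\mathcal H^\alpha$ and all three of
$$
E(Y-Q^*\mid A=1,S),\qquad E(A\mid T),\qquad E\{(A-g^*)/g^*\mid T\} \tag{4}
$$
belong to $\mathcal H^\beta$. Let $\mathcal M_Q'$ be $\mathcal M_Q$ with the roles of $S$ and $T$ exchanged.

**Theorem 3.** *Under the conditions of § 2·1, with $\epsilon=0$ and any $\alpha,\beta>0$,*
$$
\text{(i)}\quad \mathcal R_n(\mathcal M^*)\ge cn^{-4\alpha/(4\alpha+d)},\qquad
\text{(ii)}\quad \mathcal R_n(\mathcal M_Q\cup\mathcal M_Q')\ge cn^{-2\alpha/(2\alpha+d)}.
$$

The first bound is slower than $n^{-1/2}$ when $\alpha<d/4$. By Theorem 1, when $\alpha+\beta>d/2$ the threshold on $\mathcal M^*$ is therefore also $d/4$.

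The second bound is slower than $n^{-1/2}$ when $\alpha<d/2$. An estimator that is unchanged when $S$ and $T$ are exchanged in every observation has the same worst-case error on $\mathcal M_Q$ as on $\mathcal M_Q'$. It therefore cannot be uniformly root-$n$ consistent on $\mathcal M$ when $\alpha<d/2$. This covers regression or matching on $(S,T)$ with a symmetric basis, kernel or metric, together with any symmetric bias correction. For $d/4<\alpha<d/2$ and $\alpha+\beta>d/2$, the estimator of § 3 has a strictly faster worst-case rate than all of them.

## 5. CONCLUDING REMARKS

In the model with one exactly sufficient score and $\alpha+\beta>d/2$, there are three different requirements on the correct nuisance parameter. An analyst who knows which model is correct needs no further rate condition. An analyst who does not know faces a threshold at $n^{-1/6}$. One who treats the scores symmetrically needs at least $n^{-1/4}$.

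The results have limits. For $\alpha\le d/4$ the bounds differ by a logarithmic factor, so the exact rate at $\alpha=d/4$ is not settled. The lower bounds concern uniform performance, and do not assert failure at a fixed distribution. The scores are treated as given. The logarithms in the tuning parameters were chosen to shorten the proofs and are too conservative for practice; we make no claim about finite-sample performance.

## APPENDIX A

### *Series fits and specification tests*

We use $|\cdot|$ for the Euclidean norm. For $X\in\{S,T\}$, let $\Pi_K^X$ be the orthogonal projection, under $\langle\cdot,\cdot\rangle$, onto the span of $p_K(X)$. These spans are nested and contain the constants. The vector $p_K$ has at most $CK$ entries, and $|p_K|^2\le CK$. Its Gram matrix $E\{Ap_K(X)p_K(X)^{\mathsf T}\}$ is block diagonal, with one block per cube and eigenvalues in $[\delta^2,1/\delta]$. Hence
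$$
c\|\Pi_K^Xf\|\le|\langle p_K(X),f\rangle|\le C\|\Pi_K^Xf\|. \tag{A1}
$$
For $r\in\{\alpha,\beta\}$, Taylor expansion on each cube gives
$$
\|f(X)-\Pi_K^Xf(X)\|\le CK^{-r/d} \tag{A2}
$$
if $f\in\mathcal H^r$, or if $1/f\in\mathcal H^r$ and $1/f\ge\delta$.

A tilde denotes the pointwise mean of a fit over its training block.

**Lemma A1.** *Let $\eta$ be $\omega$ or $\bar Q$, and let $\hat\eta$ be its fit (3) on $X$. Then $\sup|\tilde\eta|\le C$ and $\|\tilde\eta-\Pi_k^X\eta\|\le C/n$. Moreover, for every fixed $f$,*
$$
E\langle\hat\eta-\tilde\eta,f\rangle^2\le C\lambda\|\Pi_k^Xf\|^2,\qquad
\sup_xE\{\hat\eta(x)-\tilde\eta(x)\}^2\le C\lambda k .
$$

*Proof.* Write $p=p_k(X)$, $\Sigma=E(App^{\mathsf T})$ and $\theta^*=\Sigma^{-1}E(Rp)$. Since $E(Rp)=\langle p,\eta\rangle$, we have $p^{\mathsf T}\theta^*=\Pi_k^X\eta$. Taking expectations in (3) gives
$$
E\theta_i=\{I-(I-\lambda\Sigma)^i\}\theta^*.
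$$
Each block of $E(Rp)$ has norm at most $Ck^{-1/2}$. The same is then true of each block of $\theta^*$ and of $E\theta_i$. Thus $|p^{\mathsf T}E\theta_i|\le C$ and $|\theta^*|\le C$. Since $(1-\lambda\delta^2)^N\le1/n$, the first two assertions follow.

Let $\Gamma_i=\mathrm{cov}(\theta_i)$, with largest eigenvalue $v_i$. Conditioning on $\theta_{i-1}$ gives
$$
\Gamma_i\preceq(I-\lambda\Sigma)\Gamma_{i-1}(I-\lambda\Sigma)
+\lambda^2E\{pp^{\mathsf T}(R-Ap^{\mathsf T}\theta_{i-1})^2\},
$$
where $(p,A,R)$ is independent of $\theta_{i-1}$. Given $(p,A,R)$, the squared factor has expectation at most $C(1+kv_{i-1})$. Also $E(pp^{\mathsf T})\preceq I/\delta$. Therefore
$$
v_i\le(1-\lambda\delta^2+C\lambda^2k)v_{i-1}+C\lambda^2 .
$$
As $\lambda k\le L^{-4}$ and $v_0=0$, we obtain $v_N\le C\lambda$. The last two assertions follow from (A1) and $|p|^2\le Ck$. □

Put $e=\bar Q-\tilde Q_T$ and $x_K=\langle p_K(S),e\rangle$. Both are nonrandom.

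**Lemma A2.** *(i) If $P\in\mathcal M_Q$, the outcome model is rejected with probability at most $C/L$.*

*(ii) For any $P$ satisfying the conditions of § 2·1, if $|x_K|^2>2\tau_K$ for some $K\in\mathcal K$, the outcome model is rejected with probability at least $1-C/L$.*

*The same statements hold for $\mathcal M_g$ and the propensity test, with $\langle p_K(T),\omega-\tilde\omega_S\rangle$ in place of $x_K$.*

*Proof.* We have $EU_K=x_K$. For a unit vector $z$ let $f=z^{\mathsf T}p_K(S)$, so that $Pf^2\le1/\delta$. Condition on the fit $q$ in Step 3. Lemma A1 gives $\sup_tE\{q(t)^2\}\le C$ and
$$
\mathrm{var}(z^{\mathsf T}U_K)\le N^{-1}E[f^2\{Y-q(T)\}^2]+\mathrm{var}\langle f,q\rangle\le C/N+C\lambda\le C\lambda .
$$
Thus $\Gamma=\mathrm{cov}(U_K)\preceq C\lambda I$. Since $U_K'$ is an independent copy of $U_K$, the statistic $U_K^{\mathsf T}U_K'$ has mean $|x_K|^2$ and variance
$$
2x_K^{\mathsf T}\Gamma x_K+\mathrm{tr}(\Gamma^2)\le C(\lambda|x_K|^2+\lambda^2K).
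$$

In $\mathcal M_Q$, conditions (Q1) and (Q2), inequality (A2) and Lemma A1 give $\|e\|\le C\rho$. Hence $|x_K|^2\le C\rho^2\le\tau_K/2$. By Chebyshev's inequality, the probability of rejection at level $K$ is at most $C(\lambda\rho^2+\lambda^2K)/\tau_K^2\le C/L^2$. There are at most $CL$ levels, which proves (i).

If $|x_K|^2>2\tau_K$, the probability of not rejecting at that level is at most $C(\lambda/\tau_K+\lambda^2K/\tau_K^2)\le C/L$, which proves (ii).

For the propensity test, replace $A(Y-q)$ by $1-Aw$ and use $\|\omega-\tilde\omega_S\|\le C\rho$ in $\mathcal M_g$. □

## APPENDIX B

### *Proof of Theorem 1*

Define
$$
\Delta_n=(nL)^{-1/2}+\epsilon(\epsilon+\kappa)+L^7k^{-2a},
$$
and note that $\lambda^2k\le(nL)^{-1}$ and $L^7k^{-2a}\le CL^{7+14a}n^{-2a}$.

Let $(w,q)$ be the pair of fits in $\varphi_j$, based on scores $X$ and $X'$ respectively. Put $\tilde\varphi_j=\varphi(\tilde w,\tilde q)$. By (1),
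$$
P_n\varphi_j-\Psi(P)=(P_n-P)\tilde\varphi_j+M_j+H_j, \tag{B1}
$$
where $M_j=(P_n-P)(\varphi_j-\tilde\varphi_j)$ and $H_j=\langle w-\omega,\bar Q-q\rangle$.

The fits $w$ and $q$ are independent, and
$$
\varphi_j-\tilde\varphi_j=(q-\tilde q)(1-Aw)+A(w-\tilde w)(Y-\tilde q).
$$
Lemma A1 therefore gives
$$
E\{P(\varphi_j-\tilde\varphi_j)^2\}\le C\lambda k\le CL^{-4}. \tag{B2}
$$
Since $P_n$ is independent of the fits, $EM_j^2\le C/(nL^4)$. Expanding $H_j$ around $(\tilde w,\tilde q)$ gives
$$
EH_j^2\le C\big\{\langle\omega-\tilde w,\bar Q-\tilde q\rangle^2
+\lambda\|\Pi_k^X(\bar Q-\tilde q)\|^2
+\lambda\|\Pi_k^{X'}(\omega-\tilde w)\|^2+\lambda^2k\big\}. \tag{B3}
$$
The last term comes from conditioning on $q$, which yields $E\langle w-\tilde w,q-\tilde q\rangle^2\le C\lambda E\|q-\tilde q\|^2\le C\lambda^2k$.

Suppose that $P\in\mathcal M_g$.

*The estimator using one score.* For $j=1$, both projections in (B3) have norm at most $C/n$. By (2), (A2) and Lemma A1,
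$$
|\langle\omega-\tilde\omega_S,\bar Q-\tilde Q_S\rangle|
\le|\langle\omega-\omega_S,\bar Q\rangle|+\|\omega_S-\tilde\omega_S\|\,\|\bar Q_S-\tilde Q_S\|
\le\epsilon^2+C(k^{-a-b}+n^{-1}).
$$
As $a+b>1/2$, it follows that
$$
EH_1^2\le C\{\epsilon^4+(nL)^{-1}\}. \tag{B4}
$$

*The estimator using both scores.* Suppose in addition that
$$
|x_K|^2\le2\tau_K\qquad(K\in\mathcal K). \tag{B5}
$$
Let $K^*=\max\mathcal K\ge2^{-d}n^2$, and write $\Pi_K=\Pi_K^S$. We decompose
$$
\omega-\tilde\omega_S=(\omega-\omega_S)+(\omega_S-\Pi_{K^*}\omega_S)
+\sum_{K\in\mathcal K,\,K>k}(\Pi_K-\Pi_{K/2^d})\omega_S+(\Pi_k\omega_S-\tilde\omega_S)
$$
and take inner products with the bounded function $e=\bar Q-\tilde Q_T$. The first, second and fourth terms contribute at most $C\epsilon(\epsilon+\kappa)$, $Cn^{-2a}$ and $C/n$, by (2), (A2) and Lemma A1 respectively.

The summand indexed by $K$ lies in the range of $\Pi_K$ and has norm at most $CK^{-a}$. By (A1) and (B5), the sum contributes at most
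$$
C\sum_{K\in\mathcal K}K^{-a}\tau_K^{1/2}
\le CL^{1/2}\rho k^{-a}+CL^3n^{-1/2}\max(k^{1/4-a},n^{1/2-2a})
\le CL^3\rho k^{-a}.
$$
Moreover, $L^3\rho k^{-a}\le L^{-1/2}\rho^2+L^{13/2}k^{-2a}\le2\Delta_n$. Hence the first term of (B3) is at most $C\Delta_n^2$ for $j=0$.

By (B5) and $\|\omega-\tilde\omega_S\|\le C\rho$, the two middle terms are at most
$$
C\lambda\tau_k\le C(L^4\rho^2/n+\lambda^2k).
$$
If $\rho$ equals $n^{-1/4}$ or $k^{-a}$, then $L^2\rho n^{-1/2}\le(nL)^{-1/2}$. If $\rho=\epsilon$, then $L^2\rho n^{-1/2}\le\epsilon^2+L^4/n$. In every case, (B5) implies $EH_0^2\le C\Delta_n^2$.

*The selected estimator.* By Lemma A2(i), $J\in\{0,1\}$ with probability at least $1-C/L$. If (B5) holds, both choices have a remainder of order $\Delta_n$. If (B5) fails, Lemma A2(ii) shows that $J=1$ with probability at least $1-C/L$.

For $P\in\mathcal M_Q$, exchange $(\omega,S)$ with $(\bar Q,T)$, exchange the two tests, and replace $j=1$ by $j=2$. Inequalities (2) and (B3) and both lemmas are symmetric under this exchange, so the same argument applies. Thus, uniformly over $\mathcal M$,
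$$
\psi_n-\Psi(P)=(P_n-P)\tilde\varphi_J+O_p(\Delta_n). \tag{B6}
$$
The three functions $\tilde\varphi_j$ are nonrandom and uniformly bounded, so (B6) proves (i). Equations (B1) and (B4), with their mirror images, prove (iii).

Under the conditions of (ii), $\Delta_n=o(n^{-1/2})$. Since $\|\Pi_k^X\omega\|\ge\langle\Pi_k^X\omega,1\rangle=1$, we have
$$
\mathrm{var}(\tilde\varphi_j)\ge E\{\mathrm{var}(\tilde\varphi_j\mid A,W)\}\ge\delta\|\tilde w\|^2\ge\delta/2 .
$$
The index $J$ is independent of $P_n$, so the Berry–Esseen theorem applies to the leading term of (B6) conditionally on $J$, uniformly in $P$. By (B2), the empirical variance of each $\varphi_j$ differs from $\mathrm{var}(\tilde\varphi_j)$ by $o_p(1)$, uniformly. Since $n_0/n\to1$, the normal approximation follows.

Finally, on $\mathcal M_g\cap\mathcal M_Q$ we have $J=0$ with probability at least $1-C/L$, and $P\{\tilde\varphi_0-\varphi(\omega,\bar Q)\}^2\le C\rho^2\to0$. This gives the efficient influence function. □

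## APPENDIX C

### *A random perturbation*

We use Le Cam's inequality in the following form. Suppose that $\Psi$ is constant on the support of each of two priors on $\mathcal N$, and that the two values differ by $G$. If the mixture distributions of the sample are within $1/4$ in total variation, then $\mathcal R_n(\mathcal N)\ge G/2$.

Choose an infinitely differentiable $\phi_0$ that is odd in its first coordinate, vanishes outside $(-2,2)^d$, and is nonzero on $[1/2,3/2]^d$. Put
$$
\phi(x)=\phi_0(x)\Big\{\sum_{j\in\mathbb Z^d}\phi_0(x-j)^2\Big\}^{-1/2}.
$$
Then $\sum_j\phi(x-j)^2=1$. Also $\int\phi=0$, because $\phi$ remains odd in its first coordinate. For an integer $m\ge4$, let $K=m^d$ and
$$
u(x)=\sum_{j\in\mathbb Z^d}\xi_j\phi(mx-j),
$$
where $\xi_j$ depends only on $j$ modulo $m$, and the $K$ resulting signs are independent and uniform on $\{-1,1\}$. The function $u$ has period one in each coordinate and satisfies
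$$
|u|\le2^d,\qquad \int_{[0,1]^d}u=0,\qquad E_\xi u(x)=0,\qquad E_\xi u(x)^2=1 . \tag{C1}
$$
Its Hölder norm of order $\alpha$ is at most $CK^a$. Each sign affects $u$ on a subset of $[0,1]^d$ of measure at most $4^d/K$.

**Lemma C1.** *Let $P_\xi$, $P_\xi'$ and $P^\circ$ give $W$ the same distribution, under which a function $X$ of $W$ is uniform on $[0,1]^d$. Suppose that the conditional laws of $(A,Y)$ given $W$ depend on $\xi$ only through $u(X)$.*

*(i) If $E_\xi P_\xi=P^\circ$ and $|\mathrm dP_\xi/\mathrm dP^\circ-1|\le h$, then the chi-squared divergence of $E_\xi P_\xi^n$ from $(P^\circ)^n$ is at most $\exp(Cn^2h^4/K)-1$.*

*(ii) If $E_\xi P_\xi=E_\xi P'_\xi$ and $|\mathrm dP_\xi/\mathrm dP'_\xi-1|\le h$, then the squared Hellinger distance between $E_\xi P_\xi^n$ and $E_\xi(P'_\xi)^n$ is at most $Cn^2h^2/K$.*

*Proof.* For (i), let $f_\xi=\mathrm dP_\xi/\mathrm dP^\circ-1$ and $F=P^\circ(f_\xi f_{\xi'})$, where $\xi'$ is an independent copy of $\xi$. Then $1+F\ge0$, and one plus the divergence equals $E(1+F)^n\le E\exp(nF)$.

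Given $\xi'$, the variable $F$ has mean zero, and changing one sign of $\xi$ changes it by at most $Ch^2/K$. A centred function of independent variables with bounded differences $c_j$ satisfies $E\exp(tF)\le\exp(t^2\sum_jc_j^2/8)$ (McDiarmid, 1989). Taking $t=n$ proves (i).

For (ii), condition on $W_1,\ldots,W_n$. Join two observations when their values of $u(X)$ involve a common sign. Both conditional mixtures factorize over the connected components of this graph, and their factors agree at isolated observations.

By joint convexity and subadditivity over products, a component of size $s$ has squared Hellinger distance at most $sh^2$. The conditional squared distance is therefore at most $h^2$ times the number of nonisolated observations. A given pair is joined with probability at most $16^d/K$, so that number has expectation at most $Cn^2/K$. □

### *The least favourable family*

Unless stated otherwise, $S$, $T$ and $Z$ are independent and uniform. The outcome is binary, and equals zero when $A=0$. Let $\ell=\ell(S)=c_0\cos(2\pi S_1)$. For $X\in\{T,Z\}$, $0\le\gamma\le1$ and $0\le\mu\le2^{-d-1}$, define $P_\xi$ by
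$$
g=\tfrac12\{1+\ell+\gamma\ell u(X)\},\qquad \bar Q=\tfrac12\{1+\mu u(X)\}, \tag{C2}
$$
and define $P^\circ$ by
$$
g^\circ=\tfrac12(1+\ell),\qquad \bar Q^\circ=\tfrac12\Big(1+\frac{\mu\gamma\ell}{1+\ell}\Big). \tag{C3}
$$
Fix $c_0>0$ so small that $c_0(1+2^d)\le1/2$ and that $g^\circ$, $\bar Q^\circ$ and $\bar Q^\circ-1/2$ lie in $\mathcal H^\alpha\cap\mathcal H^\beta$ for all such $\mu$ and $\gamma$. All four functions in (C2) and (C3) then take values in $[1/4,3/4]$, so the conditions of § 2·1 hold. Also $P^\circ\in\mathcal M_g$ for every $\epsilon$ and $\kappa$.

By (C1),
$$
E_\xi g=g^\circ,\qquad E_\xi(g\bar Q)=\tfrac14(1+\ell+\mu\gamma\ell)=g^\circ\bar Q^\circ,
$$
so $E_\xi P_\xi=P^\circ$. On the other hand, $\Psi(P_\xi)=1/2$ for every $\xi$. Since $E\ell=0$,
$$
\Psi(P_\xi)-\Psi(P^\circ)=\frac{\mu\gamma}2E\Big(\frac{\ell^2}{1+\ell}\Big)\ge c\mu\gamma. \tag{C4}
$$

### *Proof of Theorem 2 and Corollary 1*

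The upper bounds follow from Theorem 1. It suffices to prove each term of the lower bounds separately. Let $K$ be of order $n^2$, with a constant large enough that Lemma C1(i), applied with a fixed bound $h$, gives total variation at most $1/4$.

*The term $n^{-2a}$.* Take $X=T$, $\gamma=1$ and $\mu=cK^{-a}$. Under $P_\xi$, the function $\bar Q$ depends only on $T$ and lies in $\mathcal H^\alpha$, while $E(A\mid T)=1/2$. Hence $P_\xi\in\mathcal M_Q$ for every $\epsilon$ and $\kappa$. By (C4), $\mathcal R_n(\mathcal M)\ge cn^{-2a}$.

*The term $\epsilon\kappa$.* Suppose that $\epsilon>0$, and take $X=Z$, $\gamma=\kappa$ and $\mu=2^{-d-1}\epsilon$. Under $P_\xi$ we have $E(A\mid T,Z)=1/2$. Thus $\omega_{(T,\bar Q)}=\omega_T=2$, $\bar Q_T=1/2$ and $\|\bar Q-\bar Q_T\|\le\epsilon$. For $f=f(S)$ with $|f|\le1$,
$$
|f_{(T,\bar Q)}-f_T|=\kappa\,|u(Z)|\,|E(f\ell)|\le\kappa .
$$
Hence $P_\xi\in\mathcal M_Q$, and (C4) gives $\mathcal R_n(\mathcal M)\ge c\epsilon\kappa$.

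*The term $\epsilon^2$.* In place of (C2), take $g=\bar Q=\{1+\mu u(Z)\}/2$ with $\mu=c\epsilon$. The average of these distributions has $g=1/2$ and $\bar Q=(1+\mu^2)/2$. Under all of them, $(S,T)$ is independent of $(Z,A,Y)$, and $\omega$ and $\bar Q$ are within $C\mu$ of constants. For small $c$ they therefore lie in $\mathcal M_g\cap\mathcal M_Q$. The target values differ by $\mu^2/2$, and Lemma C1(i) applies.

*The term $n^{-1/2}$.* Take $g=1/2$, and compare the constant regressions $\bar Q=1/2$ and $\bar Q=1/2+cn^{-1/2}$. Both distributions lie in $\mathcal M_g\cap\mathcal M_Q$, and their $n$-fold products are within $1/4$ in total variation for small $c$. This proves Theorem 2.

For Corollary 1, use the construction for $\epsilon\kappa$ with $\kappa=1$, and set $\omega^\dagger=1/g^\circ$ and $Q^\dagger=1/2$. Under $P_\xi$, we have $\|\bar Q-Q^\dagger\|\le\epsilon$ and $\omega_{(\bar Q,Q^\dagger)}=2$. Under $P^\circ$, we have $\omega=\omega^\dagger$, and $\bar Q^\circ=\{1+\mu(1-\omega/2)\}/2$ is affine in $\omega$. All these distributions lie in $\mathcal P(\epsilon)$, so (C4) gives the result. □

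### *Proof of Theorem 3*

For (i), keep $S$ uniform but set $T=(2S_1\bmod1,S_2,\ldots,S_d)$. Then $T$ is uniform and $E(\ell\mid T)=0$. Use (C2) and (C3) with $X=T$ and $\gamma=\mu=cK^{-a}$. The identity $E_\xi P_\xi=P^\circ$ and inequality (C4) remain valid.

Under $P_\xi$, we have $Q^*=\bar Q\in\mathcal H^\alpha$. Since $u$ is periodic, $g$ is a smooth function of $S$, and $g^*=g\in\mathcal H^\alpha$ when $c_0$ and $c$ are small enough. The regressions in (4) equal $0$, $1/2$ and $0$. Hence $P_\xi\in\mathcal M_Q\cap\mathcal M^*$.

Under $P^\circ$, we have $g^*=g^\circ$ and $Q^*=1/2$. The regressions in (4) equal $\bar Q^\circ-1/2$, $1/2$ and $0$. Hence $P^\circ\in\mathcal M_g\cap\mathcal M^*$.

Lemma C1(i) now applies with $h=C\mu$. Taking $K$ of order $n^{2/(1+4a)}$, with a large constant, makes the total variation at most $1/4$. The separation (C4) is of order $\mu^2$, that is, of order $n^{-4a/(1+4a)}$.

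For (ii), return to independent scores, and take $X=T$, $\gamma=1$ and $\mu=cK^{-a}$. As before, $P_\xi\in\mathcal M_Q$. Let $P_\xi'$ have the propensity score in (C2) and the outcome regression $\bar Q^\circ$ in (C3). Under $P_\xi'$, the outcome regression is a smooth function of $S$ and $E(A\mid S)=g^\circ$, so $P_\xi'\in\mathcal M_Q'$. Also $E_\xi P_\xi'=P^\circ$ and $\Psi(P_\xi')=\Psi(P^\circ)$.

The distributions $P_\xi$ and $P_\xi'$ share a propensity score, and their outcome regressions differ by at most $C\mu$. Lemma C1(ii) therefore applies with $h=C\mu$. Taking $K$ of order $n^{2/(1+2a)}$, with a large constant, makes the total variation at most $1/4$. The separation (C4) is of order $n^{-2a/(1+2a)}$. □
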